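# How Large Can Tree-width Be in Efficient Frequent Connected Induced Subgraph Mining?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Otaki, and Ramon proved that frequent connected induced subgraphs can be listed in incremental polynomial time if the transaction graphs have bounded tree-width. We ask how large the tree-width can be in a hereditary graph class for which this conclusion holds with arbitrary vertex and edge labels. We first show that, unless NP $\subseteq$ P/poly, not even output polynomial time is possible if the largest tree-width among the members with at most $n$ vertices is $\Omega(n^{1/2+\varepsilon})$ for some $\varepsilon>0$. We then show that the exponent $1/2$ is attained. The induced subgraphs of the Pohoata–Davies grids reach tree-width $\sqrt n-2$, and they can be mined in incremental polynomial time. For this class, induced subgraph isomorphism is NP-complete, and mining ordinary connected subgraphs is impossible in output polynomial time unless P = NP.

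## 1 Introduction

Guarantees on the running time of frequent graph mining require restrictions on the transaction graphs. This paper concerns the *frequent connected induced subgraph mining* (FCISM) problem, which asks for all connected graphs, up to isomorphism, that occur as induced subgraphs in at least $t$ transactions. Horváth, Otaki, and Ramon [8] showed that the problem has no output polynomial algorithm in general unless P = NP, and that it can be solved in incremental polynomial time for bounded tree-width. These results leave open the whole range between constant and linear tree-width.

We determine the exponent at which the positive result must stop. For a graph class $\mathcal G$, let $w_{\mathcal G}(n)$ be the largest tree-width of a member with at most $n$ vertices. We consider *hereditary* classes, i.e., classes closed under induced subgraphs, whose members may be labeled arbitrarily, as in [8]. Our results are the following.

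- If $w_{\mathcal G}(n)=\Omega(n^{1/2+\varepsilon})$ for some $\varepsilon>0$, then the FCISM problem has no output polynomial algorithm for $\mathcal G$, unless NP $\subseteq$ P/poly. If NP does not have subexponential circuits, any superpolylogarithmic factor above $\sqrt n$ has the same effect (Theorem 1).
- There is a hereditary class $\mathcal A$ with $w_{\mathcal A}(n)\ge\sqrt n-2$ for which the problem can be solved in incremental polynomial time. The database may also contain arbitrary graphs of bounded tree-width (Theorem 2).

Thus, if NP $\not\subseteq$ P/poly, the largest $\alpha$ for which the theorem of [8] extends to *some* hereditary class with $w_{\mathcal G}(n)=\Omega(n^\alpha)$ is exactly $1/2$. We do not claim that every class below this limit is tractable.

The example has two further features. Induced subgraph isomorphism is NP-complete for $\mathcal A$, so we obtain a new case of efficient mining with an intractable matching operator. Moreover, the example separates the FCISM problem from frequent connected subgraph mining (FCSM), in which occurrences need not be induced. Both problems are tractable for bounded tree-width [8, 9], but the FCSM problem has no output polynomial algorithm for $\mathcal A$ unless P = NP.

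We know of no earlier positive result on the FCISM problem for a hereditary class with arbitrary labels and polynomially growing tree-width. Our class comes from the graphs that Pohoata [13] and Davies [2] constructed as obstructions to an induced grid theorem. From [8, 9] we take the idea of paying for pattern matching with the patterns already listed. The algorithms there depend on small separators in the transaction graph, which are not available here. We cut the pattern instead, and show that its parts are rigid and can only be expensive to match if they contain many distinct subpatterns.

On the negative side, databases of two graphs with few frequent patterns are used in [8], and the role of Hamiltonian paths in the FCSM problem is discussed by Welke [14]. Lower bounds derived from the growth of tree-width in a class are known for monadic second-order model checking on subgraph-closed classes [4, 12]. Like Ganian et al. [4], we supply a suitable member of the class as advice. We find it by the theorems of Korhonen and Lokshtanov [11] and of Du et al. [3]. The remaining difficulty is that we have no control over the lengths of the paths in this graph.

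Section 2 fixes the notation and states the results we use. Section 3 proves the lower bound. Section 4 introduces the class $\mathcal A$ and the mining algorithm, and Section 5 supplies its pattern matching step. Section 6 lists some open problems.

## 2 Preliminaries

**Graphs** Graphs are finite, simple, and undirected, and have labels on their vertices and edges. A graph is *unlabeled* if all labels are equal. We write $|G|$ for the number of vertices of $G$ and $G[S]$ for the subgraph induced by $S$, and we put $G-S=G[V(G)\setminus S]$. Membership in a graph class always depends on the underlying unlabeled graph only. The class of graphs of tree-width at most $k$ is denoted by $\mathcal T_k$. For constant $k$ it can be recognized in polynomial time [1].

**Embeddings** An *embedding* of $H$ into $G$ is a label preserving isomorphism from $H$ onto an induced subgraph of $G$. We denote by $\nu(H)$ the number of pairwise non-isomorphic nonempty connected induced subgraphs of $H$.

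**Induced minors** An *induced minor* of $G$ is a graph obtained from $G$ by deleting vertices and contracting edges, with labels ignored. A *balanced separator* of $G$ is a vertex set whose removal leaves components with at most $2|G|/3$ vertices each. There are absolute constants $c_1,c_2$ for which the following statements hold.

**Fact 1 ([11]).** *If $F$ is not an induced minor of $G$, then $G$ has a balanced separator of size at most $c_1|F|^2\sqrt{(|F|+|E(F)|)(|E(G)|+1)}$.*

**Fact 2 ([3, Corollary 1.6]).** *Every graph with no $K_{s,s}$ subgraph and with average degree at least $r^{c_2s^3}$ contains an induced subdivision of $K_r$.*

**Listing algorithms** We use the notions of [10]. An algorithm runs in *output polynomial time* if its total time is polynomial in the sizes of the input and the output. It runs in *incremental polynomial time* if the time until the next output, or until termination, is always polynomial in the sizes of the input and of the output produced so far.

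## 3 A Limit for Frequent Connected Induced Subgraph Mining

We study the following problem for a fixed class $\mathcal G$.

**The FCISM Problem for $\mathcal G$:** *Given* a multiset $DB$ of graphs from $\mathcal G$ and an integer $t>0$, *list* one graph from each isomorphism class of connected graphs that embed into at least $t$ members of $DB$.

This section proves our negative result.

**Theorem 1.** *Let $\mathcal G$ be a hereditary class. Suppose that the FCISM problem for $\mathcal G$, restricted to two transactions, $t=2$, one vertex label, and two edge labels, can be solved in output polynomial time.*

*(i) If $w_{\mathcal G}(n)=\Omega(n^{1/2+\varepsilon})$ for some $\varepsilon>0$, then* NP $\subseteq$ P/poly.

*(ii) If $w_{\mathcal G}(n)=\Omega(\sqrt n\log^a n)$ for every constant $a$, then for every $\gamma>0$, every problem in* NP *has circuits of size $2^{O(n^\gamma)}$.*

*If $\mathcal G$ excludes some $K_{s,s}$ as a subgraph, an algorithm for unlabeled transactions suffices for both conclusions.*

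Here $\Omega$ refers to all sufficiently large $n$. Edge labels cannot be dropped in general, since unlabeled complete graphs have linear tree-width and are trivial to mine.

We first find a structure in graphs of large tree-width, and then encode the Hamiltonian cycle problem in it.

### 3.1 Frames

An *$h$-frame* in $G$ consists of pairwise disjoint vertex sets $B_1,\dots,B_h$, each inducing a connected graph, and of further distinct vertices $u_{ij}=u_{ji}$ for $1\le i<j\le h$, such that

- no edge joins two different sets $B_i$ or two of the vertices $u_{ij}$, and
- $u_{ij}$ has a neighbor in $B_k$ if and only if $k\in\{i,j\}$.

The next lemma is a routine combination of Facts 1 and 2. What matters for us is the polynomial dependence on $h$.

**Lemma 1.** *For every $s\ge2$ there is a constant $c$ such that for all $h\ge2$, every graph $G$ with no $K_{s,s}$ subgraph and with $\mathrm{tw}(G)>h^c\sqrt{|G|}$ has an $h$-frame.*

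*Proof.* Let $K'_h$ be obtained from $K_h$ by subdividing every edge once. We first show that if $K_h'$ is an induced minor of $G$, then $G$ has an $h$-frame. Let $B_i$ and $W_{ij}$ ($i<j$) be the connected sets contracted to the original and to the subdividing vertices, respectively. In each $G[W_{ij}]$ choose a shortest path from a neighbor of $B_i$ to a neighbor of $B_j$. Then let $u_{ij}$ be the first vertex of this path, and add its other vertices to $B_j$. By minimality, the added vertices have no neighbor in $B_i$. We therefore obtain a frame.

Now suppose that $G$ has no $h$-frame, and let $r=h^{2s}$. As $G$ contains no $K_{2s}$, the usual Ramsey bound shows that any $r$ vertices include $h$ pairwise non-adjacent ones. Applied to the branch vertices of an induced subdivision of $K_r$, this would give $K'_h$ as an induced minor. By Fact 2, all induced subgraphs of $G$ thus have average degree less than $d=r^{c_2s^3}$.

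The graph $K'_h$ has at most $h^2$ vertices and at most $h^2$ edges. By Fact 1, each induced subgraph of $G$ with $n'$ vertices has a balanced separator of size $O(h^5\sqrt{dn'})$. Decomposing the components recursively and adding the separator to all their bags gives
$$\mathrm{tw}(G)=O\Big(h^5\sqrt{d|G|}\,\sum_{i\ge0}(2/3)^{i/2}\Big).$$
This is at most $h^c\sqrt{|G|}$ for a constant $c$ depending only on $s$. □

### 3.2 A Reduction for Arbitrary Path Lengths

The paths through a frame may have very different lengths. We place the instance in a part of the frame where they are shortest, and use the other parts to make selected edges so long that no long path can avoid them. Let $h(q)=5q(31q^2+1)$.

**Lemma 2.** *Given a cubic graph $\Gamma$ with $q$ vertices and a graph $G$ with an $h(q)$-frame, one can compute in polynomial time an induced subgraph $G'$ of $G$ and an integer $\ell\le|G|$ such that*

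*(i) if $\Gamma$ is Hamiltonian, then $G'$ has an induced path with $\ell$ vertices, and*

*(ii) if $G'$ has a path with $\ell$ vertices, induced or not, then $\Gamma$ is Hamiltonian.*

*Proof.* For distinct $i,j,k$, fix a shortest path between $u_{ij}$ and $u_{jk}$ with all inner vertices in $B_j$. This path is induced. Let $Q(i,j,k)=Q(k,j,i)\neq\emptyset$ be the set of its inner vertices.

Split $\{1,\dots,h(q)\}$ into $31q^2+1$ blocks of size $5q$. The *weight* of a block is the maximum of $|Q(i,j,k)|$ over distinct $i,j,k$ in the block. Let $I$ be a block of minimum weight, and let $\mu\geq1$ be its weight.

*An auxiliary graph.* Replace each vertex $v$ of $\Gamma$ by a path $a'_v,a_v,c_v,b_v,b'_v$, and attach one of the three edges at $v$ to each of $a_v,b_v,c_v$. The result has $5q$ vertices and $11q/2$ edges. Identify its vertex set with $I$.

Distribute the other blocks among the vertices of $\Gamma$, giving $31q$ blocks to each. From each of these blocks select a triple $(i,j,k)$ attaining its weight. For every $v$, add a path $R_v$ that starts at $a'_v$, runs through the triples of $v$ one after another, each in the order $i,j,k$, and ends at $b'_v$. Call the resulting graph $F$. The vertices $a_v,b_v,c_v$ have degree three in $F$, and all their neighbors lie in $I$. All vertices of the paths $R_v$ have degree two.

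We claim that $\Gamma$ is Hamiltonian if and only if $F$ has a cycle containing all paths $R_v$. Consider the gadget formed by $a_v,b_v,c_v$, and $R_v$. Any two of $a_v,b_v,c_v$ are joined inside it by a path containing $R_v$, which proves one direction. Conversely, only three edges leave each gadget, so a cycle meeting all gadgets uses exactly two of them. Contracting the gadgets turns it into a Hamiltonian cycle of $\Gamma$.

*The graph $G'$.* For $j\in V(F)$, let $D_j$ be the union of the sets $Q(i,j,k)$ over all pairs of distinct neighbors $i,k$ of $j$ in $F$. Let $G''$ be the subgraph of $G$ induced by all sets $D_j$ and all $u_{ij}$ with $\{i,j\}\in E(F)$. Let $T_v$ consist of the sets $D_j$ with $j\in V(R_v)$ and the vertices $u_{ij}$ with $\{i,j\}\in E(R_v)$.

Each $T_v$ induces a path with at least $31q\mu$ vertices, all of degree two in $G''$. The number of vertices of $G''$ outside these paths is at most
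$$3q\cdot3\mu+11q/2\le15q\mu. \tag{1}$$
Fix a vertex $v_0$ of $\Gamma$ and a middle vertex $z$ of $T_{v_0}$. Put $G'=G''-z$ and $\ell=\sum_v|T_v|-1$. We call the two halves of $T_{v_0}-z$ and the paths $T_v$ with $v\ne v_0$ the *long paths*. They have $\ell$ vertices in total. Since $q\ge4$, each has more than $15q\mu$ vertices.

*Proof of (i).* Take a cycle of $F$ containing all $R_v$. Replace each of its edges $\{i,j\}$ by $u_{ij}$, and each of its vertices $j$ by $Q(i,j,k)$, where $i,k$ are the neighbors of $j$ on the cycle. By the definition of a frame, this gives an induced cycle of $G''$ containing all $T_v$. Deleting $z$ leaves an induced path with at least $\ell$ vertices.

*Proof of (ii).* Let $P$ be a path in $G'$ with $\ell$ vertices. By (1), it misses at most $15q\mu$ vertices of the long paths, so it meets each of them. The two halves of $T_{v_0}-z$ are pendant paths of $G'$. Hence each contains an end of $P$, and $P$ extends along $T_{v_0}$ to a cycle $C$ of $G''$. This cycle meets every $T_v$, and so contains it, because the vertices of $T_v$ have degree two.

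Walk around $C$ and record the indices of the sets $D_j$ visited, suppressing consecutive repetitions. The only way to pass from $D_i$ to $D_j$ is through $u_{ij}$, and $C$ uses this vertex at most once. We obtain a closed walk in $F$ without repeated edges that visits all vertices of all $R_v$. As $F$ has maximum degree three, this walk is a cycle, and it contains all $R_v$. Thus $\Gamma$ is Hamiltonian. □

### 3.3 Proof of Theorem 1

Let $G,H\in\mathcal G$ use only the permitted labels, with $H$ connected. For $DB=\{G,H\}$ and $t=2$ there are at most $\nu(H)$ frequent patterns, and $H$ embeds into $G$ if and only if one of them has $|H|$ vertices. The assumed algorithm therefore decides whether $H$ embeds into $G$ in time polynomial in $|G|$, $|H|$, and $\nu(H)$. We distinguish two cases.

*Case 1.* Every $K_{s,s}$ is a subgraph of some member of $\mathcal G$. By Ramsey's theorem and heredity, $\mathcal G$ contains all graphs $K_n$ or all graphs $K_{n,n}$.

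In the first situation we adapt the reduction of [8]. Given a graph with $n$ vertices, let $G$ be $K_n$ with label 1 on the edges of the given graph and label 2 on the others. Let $H$ be $K_r$ with all edges labeled 1. Then $\nu(H)=r$, and we decide the Clique problem in polynomial time.

In the second situation, the same construction with $K_{n,n}$ and $K_{r,r}$ has $\nu(H)\le r^2+1$. It decides the NP-complete Balanced Complete Bipartite Subgraph problem [5]. Either way P = NP, which implies both conclusions.

*Case 2.* The class excludes some $K_{s,s}$ as a subgraph. We use no labels in this case. Let $c$ be the constant of Lemma 1, and let $n_q$ be the least $n$ with $w_{\mathcal G}(n)>h(q)^c\sqrt n$. By Lemma 1, some $G_q\in\mathcal G$ with at most $n_q$ vertices has an $h(q)$-frame. In particular $q\le n_q$. Large frames contain long induced paths, so $\mathcal G$ contains all paths.

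Take $G_q$ and its frame as advice. For a cubic graph $\Gamma$ with $q$ vertices, compute $G'$ and $\ell$ by Lemma 2, and let $H$ be the path with $\ell$ vertices. Then $G',H\in\mathcal G$ and $\nu(H)=\ell$. Moreover, $H$ embeds into $G'$ if and only if $\Gamma$ is Hamiltonian. Hence Hamiltonicity of cubic graphs with $q$ vertices has circuits of size $n_q^{O(1)}$.

Since $h(q)=O(q^3)$, the assumption of (i) gives $n_q=q^{O(1)}$. The assumption of (ii) gives $\log n_q=O(q^{3c/a})$ for every $a>0$. Both conclusions follow because Hamiltonicity of cubic graphs is NP-complete [7]. □

## 4 Mining a Class of Large Tree-width

We now show that the exponent in Theorem 1 cannot be lowered. The grid $A_m$ consists of $m$ disjoint paths with $m$ vertices each, and of $m$ further vertices, the $i$-th of which is adjacent to the $i$-th vertex of every path. This is a version of the construction of Pohoata [13] and Davies [2]. Let $\mathcal A$ be the class of all induced subgraphs of the grids $A_m$, with arbitrary labels.

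The grid $A_m$ has $m^2+m$ vertices. Contracting its paths gives $K_{m,m}$, so $\mathrm{tw}(A_m)\ge m$. Taking $m=\lfloor\sqrt n\rfloor-1$ shows that $w_{\mathcal A}(n)\ge\sqrt n-2$.

**Theorem 2.** *For every constant $k\ge1$, the FCISM problem for $\mathcal A\cup\mathcal T_k$ can be solved in incremental polynomial time.*

The main ingredient is the following result, which we prove in Section 5.

**Theorem 3.** *Membership in $\mathcal A$ can be decided in polynomial time. For $G\in\mathcal A$ and a connected graph $H$, one can decide whether $H$ embeds into $G$ in time polynomial in $\nu(H)$ and the sizes of $G$ and $H$.*

### 4.1 Layouts

A *layout* of a graph $G$ consists of a set $X\subseteq V(G)$ of *hubs* and a *position* function $p:V(G)\to\mathbb Z$ with the following properties.

- Every component of $G-X$ is a path $v_1,\dots,v_r$ with $p(v_{i+1})=p(v_i)+1$. These components are the *rows*.
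- Distinct hubs have distinct positions, and each hub is adjacent exactly to the other vertices of its position.

The grid $A_m$ has an obvious layout, and an embedding of $H$ into $G$ pulls a layout of $G$ back to a layout of $H$. Conversely, if labels are ignored, a graph with a layout embeds into a large grid by sending its rows to different rows. Thus $\mathcal A$ is the class of graphs that have a layout. The positions of adjacent vertices differ by at most one, so for a connected graph $H\in\mathcal A$ the grid $A_{|H|}$ is large enough.

Two hubs are *consecutive* if no hub has a position strictly between theirs.

**Lemma 3.** *Let $G$ be a connected graph with a layout $(X,p)$.*

*(i) Every vertex of degree at least four is a hub, and the neighbors of a hub lie in distinct rows.*

*(ii) Every cycle has at least six vertices.*

*(iii) Any two consecutive hubs are adjacent to a common row.*

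*(iv) For hubs $x,x'$, the value $|p(x)-p(x')|$ is the minimum number of edges of $G-X$ on a path from $x$ to $x'$.*

*(v) If $|G|\ge2$, then $G$ has a non-cut vertex of degree at most two.*

*Proof.* Claim (i) is immediate.

For (ii), the vertices of one position induce a star or an edgeless graph. So the smallest and largest positions on a cycle differ. At the largest position the cycle has a row vertex. This vertex has at most one neighbor of smaller position, so the cycle contains the hub of this position and two of its neighbors. By symmetry, it also has three vertices at its smallest position.

For (iii), a path between consecutive hubs $x,x'$ has a subpath from position $p(x)$ to position $p(x')$ whose inner vertices lie strictly between these positions. The inner vertices are not hubs. Neither are the ends, since each has a neighbor of a different position. The subpath therefore lies in a row adjacent to $x$ and $x'$.

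For (iv), only the edges of $G-X$ change the position, each by one. This gives one inequality. Concatenating the connections from (iii) gives the other.

For (v), we may assume that no vertex has degree one. Then every row has at least two vertices, and both its ends are adjacent to hubs. Let $x$ be the hub of largest position, and let $v,v'$ be two of its neighbors. Their rows end at $p(x)$ and begin at the positions of earlier hubs. Both rows are thus adjacent to the hub preceding $x$. Hence $v$ has degree two and lies on a cycle, so it is not a cut vertex. □

We will use (iv) together with the fact that an integer is determined by its distances to two distinct integers.

### 4.2 The Levelwise Search Algorithm

*Proof of Theorem 2.* Let $\mathcal G=\mathcal A\cup\mathcal T_k$. This class is hereditary and can be recognized in polynomial time.

For $G\in\mathcal G$ and connected $H$, we can decide whether $H$ embeds into $G$ in time polynomial in $\nu(H)$ and the sizes of the graphs. For $G\in\mathcal A$ this is Theorem 3. For $G\in\mathcal T_k$, we check that $H\in\mathcal T_k$ and run the incremental polynomial time algorithm of [8] for $\mathcal T_k$ on $\{G,H\}$ with $t=2$, as in Section 3.3.

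Every connected graph in $\mathcal G$ with at least two vertices has a non-cut vertex of degree at most $4k$. For $\mathcal A$ this follows from Lemma 3(v). For $\mathcal T_k$, take a block $B$ containing at most one cut vertex. It has at most $k|B|$ edges, so its non-cut vertices have average degree at most $2k|B|/(|B|-1)\le4k$.

Let $\rho(P)$ be the set of graphs obtained from $P$ by adding a vertex with between one and $4k$ neighbors, using labels from $DB$. For frequent $P$, it can be generated in time polynomial in the size of $DB$. We apply levelwise search as in [8]. First print the set $S_1$ of frequent single vertices. Then, for $l=1,2,\dots$ and as long as $S_l\ne\emptyset$, process every $H\in\rho(P)\cap\mathcal G$ with $P\in S_l$ as follows.

1. Discard $H$ if some connected graph $H-v$ is not isomorphic to a member of $S_l$.
2. Discard $H$ if it is isomorphic to a current member of $S_{l+1}$.
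3. If $H$ embeds into at least $t$ transactions, print it and add it to $S_{l+1}$.

By induction on $l$, every frequent pattern is printed exactly once.

Let $N$ be the number of patterns printed up to some moment. The number of candidates generated until then is at most $N$ times a polynomial in the size of $DB$. Every printed pattern $P'$ has $\nu(P')\le N$. We can therefore perform the isomorphism tests in steps 1 and 2 by trying to embed the printed pattern into the other graph.

Every proper connected induced subgraph of $H$ can be grown to a connected graph $H-v$. So if $H$ passes step 1, all these subgraphs have been printed, and $\nu(H)\le N+1$ in step 3. The total time spent so far is thus polynomial in $N$ and the size of $DB$. □

### 4.3 Two Problems That Remain Hard

The next proposition shows that, unless P = NP, the dependence on $\nu(H)$ in Theorem 3 cannot be removed, and that Theorem 2 is specific to induced patterns.

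**Proposition 1.** *(i) Induced subgraph isomorphism is NP-complete for connected labeled graphs in $\mathcal A$. (ii) Unless* P = NP*, the FCSM problem for $\mathcal A$ with two edge labels cannot be solved in output polynomial time.*

*Proof.* For (i), we reduce from the NP-complete problem of coloring circular arcs with $c$ colors, where $c$ is part of the input [6]. Cut the circle at a point that is not an endpoint. Let the arcs through this point be numbered $1,\dots,r$, where we may assume $r\le c$. Each splits into two disjoint pieces. We obtain intervals in $[0,2e]$ for some $e$, and we may take all endpoints to be even.

Both $G$ and $H$ have a hub at each position $0,\dots,2e$, with a label reserved for that hub. The graph $G$ has $c+1$ rows covering all positions. The graph $H$ has one such row and one row for each interval. For $i\le r$, give label $i$ to both ends of the $i$-th row of $G$, and to the vertices of positions $0$ and $2e$ in the two pieces of arc $i$ in $H$. All other labels are $0$.

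An embedding must preserve positions. It fills one of the rows $r+1,\dots,c+1$ with the full row of $H$, and sends both pieces of arc $i$ to row $i$. Two intervals can share a row exactly if they are disjoint. Regarding the $c$ remaining rows as colors, we see that $H$ embeds into $G$ if and only if the arcs are $c$-colorable.

For (ii), let $\Gamma$ be a cubic graph with $q$ vertices, and let $h=h(q)$. In $A_{h^2}$, reserve a row for each pair $i<j\le h$ and join the hubs $i$ and $j$ along it. These paths form a subgraph $K$, not necessarily induced, which is $K_h$ with every edge subdivided. So $K$ has an explicit $h$-frame.

Apply Lemma 2 to $\Gamma$ and $K$. Label the edges of $G'$ by 1 and all other edges of $A_{h^2}$ by 2. As the second transaction take the path with $\ell$ vertices and edge labels 1, and let $t=2$. There are at most $\ell$ frequent connected subgraphs, and the whole path is among them if and only if $\Gamma$ is Hamiltonian. □

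## 5 Deciding Induced Subgraph Isomorphism

It remains to prove Theorem 3. Call a hub *heavy* if its degree is at least four, and *light* otherwise. The heavy hubs of a pattern can be recognized by their degrees, whereas its light hubs may depend on the embedding. We first treat patterns with at most two light hubs, and then cut an arbitrary pattern into such parts.

### 5.1 Counting Subpatterns

We need two lower bounds on $\nu$.

**Lemma 4.** *If $J\in\mathcal A$ is connected and has $b$ vertices of degree at least four, then $2^b\le2^8\nu(J)^4$.*

*Proof.* We may assume $b>8$. Fix a layout, and let $Q$ be a shortest path between the heavy hubs of smallest and largest position. For every heavy hub $x$, some vertex of $Q$ of position $p(x)$ has a neighbor outside $Q$. Indeed, if $x$ is on $Q$, then $x$ is such a vertex, because $Q$ is induced. Otherwise $Q$ has a vertex of position $p(x)$, and this vertex is adjacent to $x$.

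This gives $b$ distinct vertices of $Q$. Discard those among the first two and the last two vertices of $Q$, and keep every fourth of the others. We obtain $r\ge(b-4)/4$ vertices at pairwise distance at least four. Choose neighbors $v_1,\dots,v_r$ of them outside $Q$.

Each $v_i$ has only one neighbor on $Q$, since two would be at distance at most two on $Q$, contrary to Lemma 3(ii). As $Q$ is a shortest path, the $v_i$ are distinct and pairwise non-adjacent. So $Q$ and any subset of $\{v_1,\dots,v_r\}$ induce a tree, and $Q$ is the unique longest path of this tree. An isomorphism between two such trees fixes or reverses $Q$. Hence $\nu(J)\ge2^{r-1}\ge2^{b/4-2}$. □

Let $J$ have a layout with hub set $Z$. A row is *free* if it is adjacent to no light hub. Two free rows $C,C'$ are *twins* if some isomorphism from $J[C\cup Z]$ to $J[C'\cup Z]$ fixes $Z$ pointwise.

**Lemma 5.** *Let $J$ be connected and have a layout with at most two light hubs. If its twin classes have sizes $r_1,\dots,r_c$, then*
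$$\prod_{i=1}^c(r_i+1)\le2^{41}|J|^4\nu(J)^{21}.$$

*Proof.* Let $Z$ be the hub set. If $Z=\emptyset$, then $J$ is a single row and the claim holds. Otherwise every row is adjacent to a hub. Let $b$ be the number of heavy hubs. We *reserve* the following rows:

- all rows that are not free,
- four rows adjacent to each heavy hub, and
- for any two consecutive hubs, one row adjacent to both.

At most $5b+1$ free rows are reserved. If $r'_i$ rows of class $i$ are unreserved, then
$$\prod_i(r_i+1)\le2^{5b+1}\prod_i(r'_i+1). \tag{2}$$

For each integer vector $\mathbf a$ with $0\le a_i\le r'_i$, let $J_{\mathbf a}$ be induced by $Z$, the reserved rows, and $a_i$ unreserved rows of class $i$ for each $i$. This graph is connected, and its vertices of degree at least four are exactly the heavy hubs of $J$. Put distinct marks on the light hubs and on $\min(b,2)$ fixed heavy hubs.

Suppose that an isomorphism $\pi:J_{\mathbf a}\to J_{\mathbf a'}$ fixes the marked vertices. By the degree property, $\pi(Z)=Z$. By Lemma 3(iv), $\pi$ preserves the distances between the positions of hubs. Either all hubs are marked or at least two are, so $\pi$ fixes $Z$ pointwise. It therefore maps each free row to one of its twins, and $\mathbf a=\mathbf a'$.

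The marked graphs $J_{\mathbf a}$ are thus pairwise non-isomorphic. There are at most four marks, so $\prod_i(r_i'+1)\le|J|^4\nu(J)$. Combining this with (2) and Lemma 4 proves the claim. □

### 5.2 Patterns with at Most Two Light Hubs

Consider the following task. We are given a graph $G$ with a layout $(X,p)$, a connected graph $J$, and a set $Z\subseteq V(J)$ in which at most two vertices have degree less than four. Let $S^*$ consist of these vertices and their neighbors. We are also given a map $\psi^*:S^*\to V(G)$ and an interval $U$ of positions. A *solution* is an embedding $\varphi$ of $J$ into $G$ with
$$\varphi^{-1}(X)=Z,\qquad\varphi|_{S^*}=\psi^*,\qquad p(\varphi(v))\in U\ \text{ for all }v\notin S^*. \tag{3}$$

**Lemma 6.** *One can find a solution, or decide that none exists, in time polynomial in $\nu(J)$ and the sizes of $G$ and $J$. If both graphs are unlabeled and $G=A_m$ with its standard layout and $m\ge|J|$, then time polynomial in $m$ suffices.*

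*Proof.* A solution gives $J$ a layout with hub set $Z$. By Lemma 3(iv), the distances between the positions of the hubs can be computed from $J$ and $Z$ alone. So $\varphi|_Z$ is determined by the images of at most two vertices, and we can list at most $|G|^2$ candidates $\chi$ for it. We process each candidate that is an embedding of $J[Z]$ consistent with (3).

A *placement* of a component $C$ of $J-Z$ is an extension of $\chi$ to an embedding of $J[C\cup Z]$ consistent with (3). It maps $C$ onto a subpath of a row of $G$, which we call its *image*. Hence $C$ has at most $2|G|$ placements, and we can list them. If some component has none, we reject $\chi$.

Otherwise, choose any placement for each component and pull back the positions. This gives a layout of $J$ with hub set $Z$, even if the images overlap, so Lemma 5 applies. At most six rows of $J$ are not free. Free rows avoid $S^*$, so twins have the same possible images. The twin classes can be computed in polynomial time because rows are paths. We make each row that is not free a class of its own, which multiplies the product in Lemma 5 by at most $2^6$.

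The solutions extending $\chi$ are exactly the choices of one placement for each row such that the images are pairwise disjoint and non-adjacent. Write the rows of $G$ one after another in a sequence of cells, with a blank cell between different rows. Images are intervals of this sequence, and two images are compatible if and only if some cell lies strictly between them.

Let $T(e,\mathbf a)$ state that $a_i$ rows of class $i$, for all $i$, can be placed compatibly within the first $e$ cells. Here $a_i$ ranges from zero to the size of class $i$. The value $T(e,\mathbf 0)$ is always true, and $T(e,\mathbf a)$ is false if $\mathbf a\ne\mathbf 0$ and $e\le0$. In the remaining cases, $T(e,\mathbf a)$ holds if and only if

- $T(e-1,\mathbf a)$ holds, or
- some class $i$ with $a_i>0$ has an image $[e',e]$ such that $T(e'-2,\mathbf a-\mathbf 1_i)$ holds, where $\mathbf 1_i$ is the $i$-th unit vector.

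The entry for the whole sequence and the full class sizes gives the answer, and backtracking gives a solution. By Lemma 5, the table has size polynomial in $|G|$, $|J|$, and $\nu(J)$.

For the second claim we do not need the table. We try all joint placements of the at most six rows that are not free. A free row with some placement has one in every row of $A_m$. As $m\ge|J|$, each free row can be given a row of $A_m$ used by no other row of $J$. □

### 5.3 Cutting the Pattern at Light Hubs

Let $H$ be connected and let $G$ have a given layout $(X,p)$. A *cut* is a triple $\sigma=(y,L,\psi)$ with the following properties, where $S$ denotes the set consisting of $y$ and its neighbors.

- $y\in V(H)$, and all vertices of $S$ have degree at most three in $H$.
- $L$ is the vertex set of a union of components of $H-S$.
- $\psi$ is an embedding of $H[S]$ into $G$ with $\psi(y)\in X$.

All of $\psi(S)$ has the same position, denoted $p(\sigma)$. Cuts play the role of the iso-quadruples of [8]. At most six edges leave $S$, so $H-S$ has at most six components, and there are at most $2^6|H||G|^4$ cuts.

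We add two artificial cuts with $S=\emptyset$ and no vertex $y$. The cut $\bot$ has $L=\emptyset$ and position $-\infty$. The cut $\top$ has $L=V(H)$ and position $+\infty$.

Let $\sigma=(y,L,\psi)$ and $\sigma'=(y',L',\psi')$ satisfy $p(\sigma)<p(\sigma')$ and $L\cup S\subseteq L'$. Put $I=L'\setminus(L\cup S)$, and call $J=H[S\cup I\cup S']$ their *slab*. We draw an *arc* from $\sigma$ to $\sigma'$ if there is an embedding of $J$ into $G$ that

- extends $\psi$ and $\psi'$,
- maps $I$ to positions strictly between $p(\sigma)$ and $p(\sigma')$, and
- maps a vertex of $I$ to a hub if and only if its degree in $H$ is at least four.

**Lemma 7.** *The graph $H$ embeds into $G$ if and only if there is a directed path from $\bot$ to $\top$. The embeddings of the slabs along such a path combine to an embedding of $H$.*

*Proof.* Let $\varphi$ be an embedding, and consider the layout it induces on $H$. For a light hub $y$, the set $S$ consists exactly of the vertices with the position of $y$. They all have degree at most three. The set $L$ of vertices of smaller position is a union of components of $H-S$. So $(y,L,\varphi|_S)$ is a cut. Order these cuts by position, and add $\bot$ and $\top$. Strictly between two successive cuts, the hubs are exactly the vertices of degree at least four. The restrictions of $\varphi$ thus show that successive cuts are joined by arcs.

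Conversely, let $\bot=\sigma_0,\sigma_1,\dots,\sigma_{r+1}=\top$ be a directed path. Let $S_i,L_i$ belong to $\sigma_i$, and let $I_i$ belong to the arc leaving $\sigma_i$. The sets
$$I_0,\ S_1,\ I_1,\ \dots,\ S_r,\ I_r$$
partition $V(H)$. The embeddings of the slabs agree on the sets $S_i$, so they define a map $\varphi$ on $V(H)$. It sends the listed sets to disjoint, increasing ranges of positions, and is therefore injective. Within each slab it preserves labels, edges, and non-edges.

If $u$ and $v$ lie in no common slab, then, possibly after exchanging them, $u\in L_i$ and $v\notin L_i\cup S_i$ for some $1\le i\le r$. Hence they are non-adjacent in $H$. Their images are non-adjacent as well, because $p(\varphi(u))<p(\sigma_i)<p(\varphi(v))$. □

*Proof of Theorem 3.* We first check that Lemma 6 decides the arcs. The vertices outside a slab $J$ form the sets $L$ and $R'=V(H)\setminus(L'\cup S')$. Edges leaving $L$ end in $S$, and edges leaving $R'$ end in $S'$. Thus the vertices of $I$ have the same degrees in $J$ as in $H$. Moreover, $J$ is connected, since any excursion of a path into $L$ or $R'$ can be replaced by a path in the star on $S$ or $S'$.

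So Lemma 6 applies with $Z$ consisting of $y$ and $y'$ (where defined) and the vertices of $I$ of degree at least four. Here $S^*=S\cup S'$, $\psi^*=\psi\cup\psi'$, and $U$ is the open interval between $p(\sigma)$ and $p(\sigma')$. Since $\nu(J)\le\nu(H)$, Lemmas 6 and 7 find an embedding of $H$ into $G$, if one exists, within the claimed time, provided that a layout of $G$ is known.

It remains to decide whether a graph $G$ is in $\mathcal A$ and to find a layout. For each component $C$ of $G$, erase the labels and apply the procedure above to the pattern $C$ and the grid $A_{|C|}$. This takes polynomial time by the second claim of Lemma 6. If some component does not embed, then $G\notin\mathcal A$. Otherwise each component inherits a layout, and shifting these layouts to disjoint ranges of positions gives a layout of $G$. □

This also completes the proof of Theorem 2.

## 6 Concluding Remarks

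For hereditary classes with arbitrary labels, the positive result of [8] extends to a class whose tree-width reaches $\sqrt n-2$. Unless NP $\subseteq$ P/poly, it extends to no class whose tree-width grows as $\Omega(n^{1/2+\varepsilon})$.

Under the stronger assumption of Theorem 1(ii), only a polylogarithmic gap remains. Is there a tractable hereditary class with $w_{\mathcal G}(n)/\sqrt n\to\infty$? It would also be interesting to characterize the tractable classes below the limit. Lemma 2 shows that frames of polynomial size are an obstruction, but we do not know which other obstructions have to be excluded.

Finally, we made no attempt to optimize the exponent in Lemma 5. We leave open whether the FCISM problem for $\mathcal A$ can be solved with polynomial delay.
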